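\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Optimal Inference for Relative Treatment Contrasts\\ When Every Patient Has an Unknown Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative contrasts are used to recommend treatments when outcomes, such as costs, are on very different scales for different patients. The same spread of scales produces heavy tails, and estimators that average the outcomes then converge slowly or not at all. We study outcomes that are the product of an unobserved patient scale and an independent response with a bounded $q$th moment. The law of the scale is unknown and may have no moments. We construct simultaneous confidence intervals for the relative values of treatment rules that are valid in finite samples for every such law. Their length always shrinks polynomially. It matches the minimax error of an oracle who knows the law of the scale, up to factors logarithmic in the sample size and in the observed range of the outcomes. When the scale has $\alpha<2$ moments, the minimax error and regret over a class of rules of VC dimension $V$ are $(V/n)^{(q-1)/(2q-\alpha)}$, times a subpolynomial factor that has a phase transition at $q=3\alpha/2$. When the scale has only a finite mean, a contrast can be estimated uniformly consistently if and only if it is scale invariant. We also obtain the minimax exponent for the monotone single index model of relative contrasts.
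\end{abstract}

\section{Introduction}

A treatment recommendation depends on how benefit is measured. Let $X$ be the covariates, $T\in\{-1,1\}$ the treatment, $Y_1,Y_{-1}\ge0$ the potential outcomes, and $\mu_t(X)=E(Y_t\mid X)$. Liang and Yu (2020) proposed to measure benefit by a \emph{relative contrast} $h(\mu_1,\mu_{-1})$, whose defining property is scale invariance:
\begin{equation}\label{inv}
h(ca,cb)=h(a,b)\qquad\text{for all }a,b,c>0.
\end{equation}
They showed that all such contrasts rank patients in the same way as $\theta(X)=\log\{\mu_1(X)/\mu_{-1}(X)\}$, and they fitted a monotone single index model to $\theta$. Yadlowsky et al.\ (2021) studied a parametric model for the same ratio. The motivation is that patients differ in scale, so that the same saving matters more to one than to another.

The estimand is free of scale, but the estimators are not. They average raw outcomes, as do outcome weighted learning (Zhao et al., 2012) and empirical welfare maximization (Kitagawa and Tetenov, 2018). When scales differ widely, a few patients dominate these averages. With $\alpha\in(1,2)$ moments, a mean cannot be estimated faster than $n^{-(1-1/\alpha)}$ (Devroye et al., 2016). With only a first moment there is no uniform rate and no useful confidence interval (Bahadur and Savage, 1956). Thus the available guarantees fail in the setting that motivates relative contrasts.

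The usual remedy is to take logarithms. This replaces the ratio of means by a different estimand (Manning and Mullahy, 2001; Santos Silva and Tenreyro, 2006), and it has no scale-invariant extension to zero outcomes (Chen and Roth, 2024). Other approaches assume a regularly varying tail (Peng, 2001) or a parametric model for the quantile treatment effects (Athey et al., 2023). We ask whether the ratio of means itself can be learned when neither the tail nor the treatment effect has a parametric form.

To answer this question, we let the constant $c$ in \eqref{inv} be random and specific to the patient. The outcomes are $Y_t=\Lambda Y_t^*$, where the scale $\Lambda$ is unobserved and independent of the covariates, the treatment and the responses $Y^*_t$. The responses have a bounded $q$th moment and may be zero. We prove the following.
\begin{enumerate}
\item One confidence procedure is valid in finite samples for \emph{every} law of $\Lambda$, and its length shrinks polynomially for every such law (Theorem~\ref{thm:ci}).
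\item Up to logarithmic factors, it is as accurate as the best procedure that is told the law of $\Lambda$ (Theorem~\ref{thm:oracle}).
\item If $\Lambda$ has $\alpha<2$ moments, the minimax exponent for estimation and for regret is $(q-1)/(2q-\alpha)$ (Theorem~\ref{thm:rate}). For responses with finite variance it is $1/3$ when $\Lambda$ has only a mean, and it exceeds $1/4$ for every $\alpha>0$. It tends to $1/2$ as $q\to\infty$.
\item When $\Lambda$ has only a mean, property \eqref{inv} is necessary and sufficient for a contrast to be uniformly estimable (Theorem~\ref{thm:id}).
\end{enumerate}

The closest statistical literature is on multiplicative deconvolution. There the law of the multiplier is known (Belomestny and Goldenshluger, 2020) or is sampled separately (Brenner Miguel et al., 2023; Johannes and Siebel, 2026), and conditions are placed on its Mellin transform. We have no sample of $\Lambda$ and impose no such condition. Heckman et al.\ (1997) used deconvolution for treatment effects that are independent of the control outcome. We borrow three ideas: the cross relation of blind channel identification (Xu et al., 1995), the Hellinger modulus of Donoho and Liu (1991), and the use of analytic interpolation to bound such moduli (Polyanskiy et al., 2017).

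\section{Modeling patient-specific scales}

We observe $n$ independent copies of $(X,T,Y)$ with $Y=Y_T$. The propensity score $\pi_T(X)>0$ is known. Our model is
\[
Y_t=\Lambda Y_t^*,\qquad 0<\Lambda<\infty,\qquad Y_t^*\ge0,
\]
under the following conditions.
\begin{enumerate}[label=(C.\arabic*)]
\item $\Lambda$ is independent of $(X,T,Y^*_1,Y^*_{-1})$, and $(Y_1^*,Y_{-1}^*)\perp T\mid X$.
\item $U=Y_T^*/\pi_T(X)$ satisfies $EU=1$ and $EU^q\le K^q$, for known $1<q<\infty$ and $K\ge2$.
\end{enumerate}
The requirement $EU=1$ is a normalization, since constants can be moved into $\Lambda$. The mean, variance and shape of the responses may depend on $X$ and $t$ in any way. A constant $\Lambda$ gives the usual nonparametric model with $q$ moments. Some bound like (C.2) is needed for confidence intervals even in that case.

Write $Z=(X,T)$, with values in $\cZ$, and $W=Y/\pi_T(X)=\Lambda U$. Our target is the probability measure
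\[
Q(A)=E\{U\,I(Z\in A)\}.
\]
Suppose for a moment that $E\Lambda<\infty$. For a rule $d$, let $A_d=\{(x,t):t=d(x)\}$. Then, for any rule $d$ and subgroup $B$,
\[
Q(A_d)=\frac{E\,Y_{d(X)}}{E(Y_1+Y_{-1})},\qquad
\frac{Q(B\times\{1\})}{Q(B\times\{-1\})}=\frac{E(Y_1\mid X\in B)}{E(Y_{-1}\mid X\in B)}.
\]
Moreover, $\theta(x)$ is the logit of $Q(T=1\mid X=x)$. So $Q$ determines all relative contrasts and the \emph{relative value} $Q(A_d)$ of every rule. It remains defined when $E\Lambda=\infty$.

Let $\lambda$ be the law of $\log\Lambda$, and let $\cP_\lambda$ be the set of models satisfying (C.1)--(C.2) with this $\lambda$. For $\alpha>0$, let $\cP(\alpha,L)$ be the set of models satisfying (C.1)--(C.2) and the unit-free moment bound
\[
E\Lambda^\alpha\le L\,(E\Lambda^{\alpha/2})^2<\infty .
\]

\begin{theorem}\label{thm:id}
(i) Under (C.1)--(C.2), the law of $(X,T,Y)$ determines $Q$.

(ii) Let $h$ be continuous on $(0,\infty)^2$. Then $h$ satisfies \eqref{inv} if and only if the following holds: for every $L$ and every compact $\mathcal C\subset(0,\infty)^2$, the contrast $h(EY_1,EY_{-1})$ has an estimator that is consistent uniformly over the models in $\cP(1,L)$ with $(EY_1,EY_{-1})\in\mathcal C$.
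\end{theorem}

All proofs are in the supplemental materials. Part (ii) gives a statistical meaning to the invariance property of Liang and Yu. A rare patient with a huge scale changes both means by the same factor and usually does not appear in the sample. This defeats every contrast that is not scale invariant. The substance of the theorem is that there is no other obstruction.

\section{Estimation}

\subsection{An identity that does not involve the scale}

We work with finite measures on the real line and write $*$ for convolution. Let $M_\nu(s)=\int e^{su}\,d\nu(u)$ and
\[
\cN(K)=\{\nu\ge0:\ M_\nu(0)\le1,\ M_\nu(1)\le1,\ M_\nu(q)\le K^q\}.
\]
For $A\subset\cZ$ define
\[
F_A=pr(Z\in A,\,W>0,\,\log W\in\cdot\,),\qquad \nu_A=pr(Z\in A,\,U>0,\,\log U\in\cdot\,).
\]
Then $\nu_A\in\cN(K)$, $Q(A)=M_{\nu_A}(1)$ and $F_A=\lambda*\nu_A$. Hence
\begin{equation}\label{cross}
F_A*\nu_{\cZ}=F_{\cZ}*\nu_A .
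\end{equation}
This equation is linear in the unknown pair $(\nu_\cZ,\nu_A)$ and is free of $\lambda$. It does not determine the pair, and $\lambda$ need not be identified. We will show that all approximate solutions nevertheless give nearly the same value for $Q(A)$.

\subsection{Confidence intervals and treatment recommendation}

Let $\cA$ be a class of subsets of $\cZ$ with VC dimension at most $V$, where $1\le V\le n$. Let $1-\gamma$ be the confidence level. For a measure $F$, write $F^\circ(u)=F\{(u,u+1]\}$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Let $\widehat F_A$ be the empirical version of $F_A$. Let $\widehat\ell=3+\log(W_{\max}/W_{\min})$, where the extremes are over the positive $W_i$. Set $\widehat\ell=3$ if there are none.
\item Define the distance and the radius
\begin{align*}
\varrho(F,G)&=\max\big\{\|\sqrt{F^\circ}-\sqrt{G^\circ}\|_\infty,\ \widehat\ell^{\,-1/2}\|\sqrt{F^\circ}-\sqrt{G^\circ}\|_2\big\},\\
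r^2&=\frac4n\big\{V\log(2en/V)+2\log(2n+1)+\log(16/\gamma)\big\}.
\end{align*}
\item For each $A\in\cA$, report
\[
\mathrm{CI}(A)=\big\{M_{\nu'}(1):\ \nu,\nu'\in\cN(K),\ M_\nu(1)=1,\ \varrho(\widehat F_A*\nu,\widehat F_\cZ*\nu')\le2r\big\}.
\]
\end{enumerate}

The function $(\sqrt a-\sqrt b)^2$ is jointly convex. Therefore $\mathrm{CI}(A)$ is an interval, and its endpoints are the values of convex programs over measures. The procedure does not depend on the unit of $Y$ and uses no information about $\Lambda$.

To recommend treatments, take $\cA=\{A_d:d\in\cD\}$ for a class of rules $\cD$ and maximize the midpoint of $\mathrm{CI}(A_d)$. When the intervals cover, the loss in relative value is at most their largest length. This remains true over any data-dependent subclass, such as the rules that meet a budget.

\section{Theoretical properties}

Let $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. The difficulty caused by a given law of the scale is measured by
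\[
m_\lambda(\eta)=\sup\big\{M_\nu(1)-M_{\nu'}(1):\ \nu,\nu'\in\cN(1),\ H^2(\lambda*\nu,\lambda*\nu')\le\eta\big\}.
\]
Dividing both measures by $a\ge1$ shows that $m_\lambda(a\eta)\le a\,m_\lambda(\eta)$.

\begin{theorem}\label{thm:ci}
Assume (C.1)--(C.2). With probability at least $1-\gamma$, for all $A\in\cA$,
\[
Q(A)\in\mathrm{CI}(A),\qquad |\mathrm{CI}(A)|\le16K^{2q}\,m_\lambda(\widehat\ell r^2),\qquad |\mathrm{CI}(A)|\le Cr^{c}.
\]
Here $C$ depends only on $(q,K)$, and $c>0$ depends only on $(\lambda,q)$.
\end{theorem}

No moment of $\Lambda$, or even of $\log\Lambda$, is required. An empty interval rejects (C.1)--(C.2) at level $\gamma$.

For the optimality results, let $\cD$ have VC dimension exactly $V$ and let $\cA=\{A_d:d\in\cD\}$, which has the same dimension. The minimax error and regret over a set of models $\cP$ are
\[
\cE_n(\cP)=\inf_{\widehat Q}\sup_{\cP}E\sup_{A\in\cA}|\widehat Q(A)-Q(A)|,\qquad
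\cR_n(\cP)=\inf_{\widehat d}\sup_{\cP}E\Big\{\sup_{d\in\cD}Q(A_d)-Q(A_{\widehat d})\Big\}.
\]
Clearly $\cR_n\le2\cE_n$. If $\cD$ consists of the two constant rules, then $V=1$ and $\cE_n$ is the error in estimating the overall relative contrast.

\begin{theorem}\label{thm:oracle}
For every $\lambda$, we have $\cR_n(\cP_\lambda)\ge m_\lambda(V/n)/64$. Consequently, on the event of Theorem~\ref{thm:ci},
\[
\sup_{A\in\cA}|\mathrm{CI}(A)|\le CK^{2q}\,\widehat\ell\,\log\{en/(V\gamma)\}\;\cR_n(\cP_\lambda),
\]
where $C$ is an absolute constant.
\end{theorem}

The benchmark $\cR_n(\cP_\lambda)$ is the risk of an oracle who knows $\lambda$. The factor $\widehat\ell$ is observed. It is $O_p(\log n)$ whenever the positive part of $W$ has some positive and some negative moment. In this sense, ignorance of the law of the scale costs only logarithms.

We next evaluate the risk. Put
\[
\rho=\frac{q-1}{2q-\alpha},\qquad\kappa=\frac{2q-3\alpha}{2q-\alpha}.
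\]

\begin{theorem}\label{thm:rate}
Let $0<\alpha<2$, $\alpha\le q$ and $L\ge L_0$, where $L_0$ depends only on $\alpha$. There are positive constants $c,C,\eta_0$, depending only on $(\alpha,L,q,K)$, with the following property. If $\eta=V/n\le\eta_0$, then both $\cE_n\{\cP(\alpha,L)\}$ and $\cR_n\{\cP(\alpha,L)\}$ lie between
\[
\begin{array}{llll}
c\,\eta^\rho&\text{and}&C\eta^\rho,&\text{if }q<3\alpha/2;\\[3pt]
c\,\eta^\rho&\text{and}&\eta^\rho\log^C(1/\eta),&\text{if }q=3\alpha/2;\\[3pt]
\eta^\rho\exp\{c\log^\kappa(1/\eta)\}&\text{and}&\eta^\rho\exp\{C\log^\kappa(1/\eta)\},&\text{if }q>3\alpha/2.
\end{array}
\]
For a model in $\cP(\alpha,L)$ and $r^2\le\eta_0$, on the event of Theorem~\ref{thm:ci}, all lengths $|\mathrm{CI}(A)|$ obey the same upper bounds with $\eta=r^2$.
\end{theorem}

Since $\kappa<1$, the exponent is always $\rho$. It improves on the exponent for a mean by
\[
\rho-\Big(1-\frac1\alpha\Big)=\frac{(2-\alpha)(q-\alpha)}{\alpha(2q-\alpha)}.
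\]
For example, if $\alpha=1$ and $q=2$, the overall relative contrast has minimax error $n^{-1/3}\exp\{\Theta(\log^{1/3}n)\}$, whereas the absolute contrast has no uniformly consistent estimator. Algorithm~1 does not use $\alpha$ or $L$. Its intervals therefore adapt to the unknown tail and keep their coverage when every tail assumption fails.

The extra factor for $q>3\alpha/2$ is caused by extremely smooth laws of the scale. By Lemma~\ref{lem:stab} below, it disappears for a fixed $\lambda$ if $\log|M_\lambda(\alpha/2+i\omega)|^{-1}$ grows at most polynomially in $\omega$. This is the case for Pareto and Burr scales.

We now return to the single index model. Let $X\in\mathbb R^p$ and $f_0(x)=Q(T=1\mid X=x)$. The model of Liang and Yu, without smoothness of the wrapper function, states that $f_0(x)=\psi_0(x^\top\beta_0)$ with $\psi_0$ non-decreasing.

\begin{theorem}\label{thm:sim}
Under the conditions of Theorem~\ref{thm:rate}, restrict $\cP(\alpha,L)$ to the single index model.

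(i) The minimax regret relative to the best of all rules satisfies the bounds of Theorem~\ref{thm:rate} with $V=p+1$.

(ii) For fixed $p$, the minimax value of $E\int|\widehat f-f_0|\,dQ$ is $n^{-\rho/(1+\rho)+o(1)}$.
\end{theorem}

Finally, the independence in (C.1) cannot be weakened to a condition on means.

\begin{proposition}\label{prop}
Suppose only that $T$ is an independent fair coin, $\Lambda\ge1$, $E\Lambda\le2$, $Y_t/\Lambda\in[1/2,2]$, and $E(Y_t/\Lambda\mid\Lambda)$ is constant for each $t$. Then for $n\ge2$ the minimax absolute error in estimating $EY_1/EY_{-1}$ is at least $c/\log n$, where $c>0$ is absolute.
\end{proposition}

\section{Conclusion}

When heavy tails come from an independent patient scale, relative contrasts and near-optimal treatment rules can be learned at polynomial rates, even where absolute contrasts cannot be estimated. No model for the tail is needed, and the estimand remains the ratio of means.

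The main restriction is (C.1). If it holds only within strata, Algorithm~1 can be run in each stratum, with a different law of the scale in each. It would be useful to know how much smooth dependence of the response on the scale can be tolerated, given Proposition~\ref{prop}. The constants in Algorithm~1 are conservative, and we have not studied its numerical performance. We also leave open the exact logarithmic factor at $q=3\alpha/2$, and a doubly robust version for unknown propensity scores.

\begin{center}{\large\bf Supplemental Materials}\end{center}

As usual, we assume that the suprema and selections below are measurable. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $(\alpha,L,q,K)$. We write $\delta_u$ for a point mass and put
\[
\sigma=\alpha/2,\qquad b=q-\sigma,\qquad\text{so that}\qquad 2\rho=(q-1)/b,\quad\kappa=1-\alpha/b.
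\]
Let $\chi$ be the uniform law on $[-1,0]$. Then $F^\circ$ is the density of $F*\chi$, and $M_\chi(s)=(1-e^{-s})/s$.

\subsection*{S1. Three lemmas}

\begin{lemma}\label{lem:data}
With probability at least $1-\gamma$, the following holds for all $A\in\cA$. We have $Q(A)\in\mathrm{CI}(A)$, and for each $z\in\mathrm{CI}(A)$ there are $\tau_1,\tau_2\in\cN(K^2)$ with
\[
Q(A)-z=M_{\tau_1}(1)-M_{\tau_2}(1),\qquad\varrho(\lambda*\tau_1,\lambda*\tau_2)\le4r.
\]
\end{lemma}

\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of events $B$ with growth function $\mathcal S$, they give, with probability at least $1-\gamma$ and for all $B$,
\[
|P_n(B)-P(B)|\le2\big[\max\{P_n(B),P(B)\}\,\{\log\mathcal S(2n)+\log(8/\gamma)\}/n\big]^{1/2}.
\]
Take the events $\{Z\in A,W>0,\log W\in J\}$, with $A\in\cA\cup\{\cZ\}$ and $J$ an interval. By Sauer's lemma, $\mathcal S(2n)\le2(2en/V)^V(2n+1)^2$. Hence $|\widehat F_A(J)^{1/2}-F_A(J)^{1/2}|\le r$ for all such $A$ and $J$.

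The set of $u$ for which $(u,u+1]$ meets the range of the observed logarithms has length at most $\widehat\ell-2$. Elsewhere $\widehat F_A^\circ=0$. The integral of $F_A^\circ$ there is at most the $F_A$-mass of two half-lines that contain no observation, which is at most $2r^2$. Therefore $\varrho(\widehat F_A,F_A)\le r$.

By the triangle inequality in $L_2(\nu)$,
\[
\big\{\sqrt{(F*\nu)^\circ}-\sqrt{(G*\nu)^\circ}\big\}^2(u)\le\int\big(\sqrt{F^\circ}-\sqrt{G^\circ}\big)^2(u-v)\,d\nu(v).
\]
So convolution with a member of $\cN(K)$ does not increase $\varrho$. Together with \eqref{cross}, this shows that $(\nu_\cZ,\nu_A)$ is feasible, which gives coverage. For any feasible $(\nu,\nu')$, take $\tau_1=\nu_A*\nu$ and $\tau_2=\nu_\cZ*\nu'$. Then $\lambda*\tau_1=F_A*\nu$ and $\lambda*\tau_2=F_\cZ*\nu'$ are at distance at most $r+2r+r$.
\end{proof}

For a signed measure $F$, let $\|F\|_{(\alpha)}^2=\int e^{\alpha u}F^\circ(u)^2\,du$. The harmonic measure of the left edge of the strip $\sigma<\re s<q$, seen from $s=1$, has density
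\[
\Pi(\omega)=\frac{\sin\vartheta}{2b\{\cosh(\pi\omega/b)-\cos\vartheta\}},\qquad\vartheta=\frac{\pi(1-\sigma)}b .
\]
It satisfies $\int\Pi=2\rho$ and $0<\Pi(\omega)\le Ce^{-\pi|\omega|/b}$.

\begin{lemma}\label{lem:stab}
Let $0\le\alpha<2$ and $M_\lambda(\sigma)=1$. Let $\tau=\tau_1-\tau_2$ with $\tau_1,\tau_2\in\cN(K^2)$. For $0<\epsilon<1$,
\[
|M_\tau(1)|\le C\epsilon^{2\rho}e^{J_\lambda(\epsilon)}\max\{1,\|\lambda*\tau\|_{(\alpha)}/\epsilon\},
\]
where $C$ depends only on $(\alpha,q,K)$ and
\[
J_\lambda(\epsilon)=\int\min\Big\{\log\frac1{|M_\lambda(\sigma+i\omega)|},\ \log\frac1\epsilon\Big\}\Pi(\omega)\,d\omega.
\]
\end{lemma}

\begin{proof}
After dividing $\tau$ by the maximum in the statement, we may assume $\|\lambda*\tau\|_{(\alpha)}\le\epsilon$. The function $D=M_\tau/(2K^{2q})$ is continuous and bounded by $1$ on $\sigma\le\re s\le q$, and it is analytic inside. The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values (Garnett, 1981, Chapter II). The right edge contributes a non-positive term, so
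\[
\log|D(1)|\le\int\log|D(\sigma+i\omega)|\,\Pi(\omega)\,d\omega .
\]
On the left edge put $g=|M_\lambda M_\chi D|$. Plancherel's identity gives $\int g^2\le2\pi\epsilon^2$. Since $|D|\le1$ and $|M_\chi|\le1$,
\[
|D|\le\frac{g+\epsilon}{|M_\chi|\max(|M_\lambda|,\epsilon)}.
\]
The inequalities of Jensen and Cauchy--Schwarz give $\int\log(g+\epsilon)\,\Pi\le2\rho\log(C\epsilon)$. The formula for $M_\chi$ gives $\int\log|M_\chi|^{-1}\Pi\le C$; when $\sigma=0$ its zeros produce only integrable singularities. The remaining term is $J_\lambda(\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:small}
If $\alpha>0$, $M_\lambda(\sigma)=1$ and $M_\lambda(\alpha)\le L$, then for every integer $j$,
\[
\int_j^{j+1}\log\frac1{|M_\lambda(\sigma+i\omega)|}\,d\omega\le Ce^{\pi|j|/\alpha}.
\]
\end{lemma}

\begin{proof}
The function $M_\lambda/L$ is analytic and bounded by $1$ on $0<\re s<\alpha$. The map $s\mapsto e^{-i\pi(s-\sigma)/\alpha}$ takes this strip onto the right half-plane. Factoring out the Blaschke product (Garnett, 1981, Chapter II) gives
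\[
\log(L/|M_\lambda|)=G_0+\sum_zG(\cdot,z).
\]
Here $G_0\ge0$ is harmonic, $G$ is the Green function of the strip, and $z$ runs over the zeros. Harnack's inequality in the half-plane gives $G_0(\sigma+i\omega)\le e^{\pi|\omega|/\alpha}G_0(\sigma)$.

For a zero $z=x+iy$,
\[
G(\sigma+i\omega,z)=\operatorname{artanh}\frac{\sin(\pi x/\alpha)}{\cosh\{\pi(\omega-y)/\alpha\}}.
\]
In particular, $G(\sigma,z)\ge\sin(\pi x/\alpha)e^{-\pi|y|/\alpha}$. By convexity of artanh, moving the sine outside gives an upper bound. The function $\operatorname{artanh}(1/\cosh v)$ has a logarithmic singularity at $0$ and decays like $2e^{-|v|}$. Therefore
\[
\int_j^{j+1}G(\sigma+i\omega,z)\,d\omega\le C\sin(\pi x/\alpha)e^{-\pi|j-y|/\alpha}\le Ce^{\pi|j|/\alpha}G(\sigma,z).
\]
Sum these bounds and use $G_0(\sigma)+\sum_zG(\sigma,z)=\log L$.
\end{proof}

\subsection*{S2. Proof of Theorem \ref{thm:ci}}

Work on the event of Lemma~\ref{lem:data}, and take $z,\tau_1,\tau_2$ as there. The measures $K^{-2q}\tau_j*\chi$ belong to $\cN(1)$. After convolution with $\lambda$, their squared Hellinger distance is at most $16K^{-2q}\widehat\ell r^2\le4\widehat\ell r^2$. As $M_\chi(1)\ge1/2$,
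\[
|Q(A)-z|\le2K^{2q}m_\lambda(4\widehat\ell r^2)\le8K^{2q}m_\lambda(\widehat\ell r^2).
\]
This proves the first length bound.

Next, the inequality $(x-y)^2\le2(x+y)(\sqrt x-\sqrt y)^2$ and the supremum part of $\varrho$ give, for $0\le\alpha\le q$,
\begin{equation}\label{weighted}
\|\lambda*(\tau_1-\tau_2)\|_{(\alpha)}^2\le64K^{2q}M_\lambda(\alpha)\,r^2 .
\end{equation}
We may assume $r<1$. Apply Lemma~\ref{lem:stab} with $\alpha=0$ and $\epsilon=r$. By continuity, $|M_\lambda(i\omega)|\ge1/2$ on an interval around $0$. Let $c>0$ be the integral of $\Pi$ over that interval. Then $J_\lambda(r)\le(2\rho-c)\log(1/r)+\log2$, and so $|Q(A)-z|\le Cr^c$. \qed

\subsection*{S3. Proof of Theorem \ref{thm:oracle}}

Take $\nu,\nu'\in\cN(1)$ with $H^2(\lambda*\nu,\lambda*\nu')\le\eta=V/n$ and with gap $g=M_\nu(1)-M_{\nu'}(1)\ge0$. Choose $u_0\in[3/2,2]$ so that $\{M_\nu(1)+M_{\nu'}(1)\}/8+u_0/2=1$. Let $X$ be uniform on points $x_1,\dots,x_V$ shattered by $\cD$, and let $\pi_T\equiv1/2$.

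For $v\in\{-1,1\}^V$ define a model as follows. Given $X=x_j$ and $T=t$, the variable $\log U$ has sub-probability law
\[
\tfrac14\nu+\tfrac12\delta_{\log u_0}\ \text{ if }t=v_j,\qquad\tfrac14\nu'+\tfrac12\delta_{\log u_0}\ \text{ if }t\ne v_j .
\]
The remaining mass, which is at least $1/4$, is placed at $U=0$. Then $EU=1$ and $EU^q\le1/4+2^{q-1}\le K^q$, so the model lies in $\cP_\lambda$. A rule $d$ has regret $\frac{g}{8V}\#\{j:d(x_j)\ne v_j\}$.

Consider the squared Hellinger distance between the two conditional laws of $W$. Their positive parts contribute at most $\eta/4$, because adding a common measure does not increase $H^2$. If $a,a'$ are the total masses of $\nu,\nu'$, the atoms at zero contribute at most
\[
(a-a')^2/16\le(\sqrt a-\sqrt{a'})^2/4\le\eta/4 .
\]
Changing one coordinate of $v$ thus changes the law of the whole sample by at most $n\eta/(2V)=1/2$ in $H^2$, and by at most $2^{-1/2}$ in total variation. Under a uniform prior on $v$, each coordinate is misclassified with probability at least $(1-2^{-1/2})/2\ge1/8$. Hence $\cR_n(\cP_\lambda)\ge g/64$, and the first claim follows.

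The second claim follows from Theorem~\ref{thm:ci}, because $m_\lambda(\widehat\ell r^2)\le(\widehat\ell r^2/\eta)\,m_\lambda(\eta)$ and $r^2/\eta\le C\log\{en/(V\gamma)\}$. \qed

\subsection*{S4. Proof of Theorem \ref{thm:rate}: upper bounds}

This subsection applies to any class $\cA$ of VC dimension at most $V$. The procedures do not depend on the unit of $Y$, so we may assume $M_\lambda(\sigma)=1$. By Lemma~\ref{lem:small}, for $N=\log(1/\epsilon)\ge2$,
\begin{equation}\label{J}
J_\lambda(\epsilon)\le C\sum_{j\ge0}e^{-\pi j/b}\min(e^{\pi j/\alpha},N)\le
\begin{cases}C,&b<\alpha,\\ C\log N,&b=\alpha,\\ CN^{\kappa},&b>\alpha.\end{cases}
\end{equation}
The last step splits the sum at $j=(\alpha/\pi)\log N$. The three cases are those of the theorem. Lemmas~\ref{lem:data} and~\ref{lem:stab} with $\epsilon=r$, together with \eqref{weighted} and \eqref{J}, prove the claim about the intervals.

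To avoid the logarithm in $r^2$, we use a point estimator that depends on $\alpha$. For each $A$, minimize $\|\widehat F_A*\nu-\widehat F_\cZ*\nu'\|_{(\alpha)}$ over $\nu,\nu'\in\cN(K)$ with $M_\nu(1)=1$. Let $\widehat Q(A)$ be a limit point of $M_{\nu'}(1)$ along a minimizing sequence. Put
\[
\Delta_n=\sup_{A\in\cA\cup\{\cZ\}}\|\widehat F_A-F_A\|_{(\alpha)} .
\]
For $\nu\in\cN(K)$ we have $\|F*\nu\|_{(\alpha)}\le M_\nu(\sigma)\|F\|_{(\alpha)}\le\|F\|_{(\alpha)}$. The argument of Lemma~\ref{lem:data} therefore gives $\|\lambda*(\tau_1-\tau_2)\|_{(\alpha)}\le4\Delta_n+o(1)$ along the sequence.

For a class of events of VC dimension at most $V$, all contained in an event of probability $P_0$, the uniform deviation has second moment at most $CVP_0/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applying this to each window $(u,u+1]$ gives
\[
E\Delta_n^2\le C\eta\int e^{\alpha u}F_\cZ^\circ(u)\,du\le C\eta LK^q .
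\]
Lemma~\ref{lem:stab} with $\epsilon=\eta^{1/2}$ now yields $E\sup_A|\widehat Q(A)-Q(A)|\le C\eta^\rho\exp\{J_\lambda(\eta^{1/2})\}$. The upper bounds follow from \eqref{J}.

\subsection*{S5. Proof of Theorem \ref{thm:rate}: lower bounds}

By Theorem~\ref{thm:oracle}, it suffices to find an admissible $\lambda$ for which $m_\lambda(\eta)$ is large.

\emph{The polynomial term.} Let $y=\eta^{-1/(2q-\alpha)}$ and $p_*=y^{-\alpha}/2$. Let $\Lambda=y^j$ with probability $(1-p_*)p_*^j$ for $j\ge0$. Then $\Lambda\ge1$ and $E\Lambda^\alpha\le2$. Take $\nu'=\delta_0/2$ and $\nu=\nu'+y^{-q}\delta_{\log y}/2$, both in $\cN(1)$. Since $\lambda*\delta_{\log y}\le\lambda/p_*$,
\begin{equation}\label{basic}
H^2(\lambda*\nu,\lambda*\nu')\le\frac{y^{-2q}}{8p_*}\le\eta,\qquad M_\nu(1)-M_{\nu'}(1)=\tfrac12\eta^\rho .
\end{equation}
This proves the first two cases.

Now let $b>\alpha$, and let $N=\frac12\log(1/\eta)$ be large. We construct a scale that hides high frequencies, and then a perturbation that uses them. Put
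\[
a=\alpha+2/N,\qquad\epsilon=N^{-a/b},\qquad t(\omega)=\min(1,\epsilon e^{\pi|\omega|/b}).
\]
Note that $N\epsilon\ge cN^\kappa$. Throughout, $\omega=\im s$.

\emph{Step 1: the scale.} The constants in this step depend only on $\alpha$. On the strip $|\re z|\le a/4$, the function $\zeta=\cos(2\pi z/a)$ has non-negative real part, and hence
\begin{equation}\label{damp}
\re\frac{\zeta}{\zeta+N}=\frac{|\zeta|^2+N\re\zeta}{|\zeta|^2+N^2+2N\re\zeta}\ge\tfrac12\min(1,|\zeta|/N)^2 .
\end{equation}
Let $\phi(z)=\exp\{z^2-N\zeta/(\zeta+N)\}$. It is analytic on a slightly wider strip, real on the real axis, and has Gaussian decay on vertical lines. So $\phi(z)=\int e^{zu}f(u)\,du$ for a real function $f$. For $|\re s-\sigma|\le a/2$, Parseval's identity gives
\begin{equation}\label{pars}
\int e^{(s-\sigma)u}f(u)^2\,du=\frac1{2\pi}\int\phi\Big(\frac{s-\sigma}2+iv\Big)\phi\Big(\frac{s-\sigma}2-iv\Big)\,dv .
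\end{equation}
By \eqref{damp}, $|\phi(z)|\le Ce^{-(\im z)^2}$, so \eqref{pars} is bounded by $C$. At $s=\sigma$ it is at least $c$, because $\phi(iv)\ge\exp\{-v^2-\cosh(2\pi v/\alpha)\}$. The bounds at $s=0,\sigma,\alpha$ imply $\int_{-C}^Cf^2\ge c$.

Let $\lambda_0$ be the probability law with density proportional to $e^{-\sigma u}f(u)^2$. Its normalizing constant lies in $[c,C]$. Also $\lambda_0([-C,C])\ge c$ and $M_{\lambda_0}(\alpha)\le C$.

In \eqref{pars}, one of the two arguments has imaginary part at least $|\omega|/2$ in absolute value. For that argument,
\[
|\zeta|^2\ge\sinh^2(\pi\omega/a)\ge e^{2\pi|\omega|/a}/4-1/2 .
\]
Moreover $\min(1,e^{\pi|\omega|/a}/N)=t^{b/a}\ge t^{b/\alpha}$. By \eqref{damp}, therefore, $|M_{\lambda_0}(s)|\le C\exp(-Nt^{2b/\alpha}/8)$.

Let $\lambda_1$ have density proportional to $\min\{e^{u/N},e^{-(\alpha+1/N)u}\}$. Its normalizing constant lies in $[N,N+1/\alpha]$, so $M_{\lambda_1}\le3$ on $[-1/(2N),\alpha]$. Set $\lambda=\lambda_0*(\delta_0+\lambda_1)/2$. Then $M_\lambda(\alpha)\le C$ and $M_\lambda(\sigma)\ge c$, so $\lambda$ is admissible for $L\ge L_0$. Also
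\begin{equation}\label{Mlam}
|M_\lambda(s)|\le C\exp(-Nt^{2b/\alpha}/8),\qquad-1/(2N)\le\re s\le\alpha .
\end{equation}
The log density of $\lambda_1$ is $3$-Lipschitz and $\lambda_0([-C,C])\ge c$. So the density of $\lambda$, written $\lambda(u)$, is at least $c$ times that of $\lambda_1$. That is,
\begin{equation}\label{dens}
1/\lambda(u)\le CN\{e^{-u/N}+e^{(\alpha+1/N)u}\}.
\end{equation}

\emph{Step 2: an auxiliary function.} Fix an integer $k\ge8b/\alpha$. For $|\re\xi|\le2\pi$ define
\[
w=\epsilon^{1/4}\cos(\xi/4),\qquad\Psi=1-\{1-(1+w)^{-4}\}^k,\qquad\Phi(\xi)=\epsilon\,\Psi\sin\xi .
\]
Since $\re w\ge0$, we have $|\Psi|\le C\min(1,|w|^{-4})$ and $|1-\Psi|\le C|w|^k$. Further, $|\sin\xi|\le e^{|\im\xi|}$ and $|w|^4\le\epsilon e^{|\im\xi|}$, while $|w|^4\ge c\epsilon e^{|\im\xi|}$ for $|\im\xi|\ge1$. Thus $|\Phi|\le C$. Cauchy's estimate gives $|\Phi'|\le C$ on $|\re\xi|\le3\pi/2$.

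Put $\xi=\pi(q-s)/b$. Because $q/b<3/2$, the strip $-1/N\le\re s\le q$ is mapped into $0\le\re\xi\le3\pi/2$. We record three properties.
\begin{enumerate}[label=(\alph*)]
\item On $\re\xi=0$, $\Phi$ is purely imaginary. Hence $|\re\Phi|\le C\re\xi$ on the strip.
\item If $\re s=\sigma$, then $\re\xi=\pi$ and $\sin\xi$ is purely imaginary. When $t<1$, this gives $|\re\Phi|\le\epsilon|\sin\xi||1-\Psi|\le Ct^{k/4}$. When $t=1$, use $|\Phi|\le C$. In both cases $|\re\Phi|\le Ct^{2b/\alpha}$.
\item At $s=1$ we have $\xi=2\pi\rho\in(0,\pi)$, so $\Phi\ge c\epsilon$ for large $N$.
\end{enumerate}

\emph{Step 3: the perturbation.} For a sufficiently small constant $c_0>0$, let
\[
D(s)=\exp\{s^2-N\xi/\pi+c_0N\Phi(\xi)\}.
\]
By (a), $|D|\le Ce^{-\omega^2}$ and $|D'|\le CN(1+|\omega|)e^{-\omega^2}$ on $-1/N\le\re s\le q$. Since $D$ is real on the real axis, $D=M_\tau$ for a real signed density $\tau$. Plancherel's identity for $D$ and $D'$, followed by the Cauchy--Schwarz inequality, gives $\int(1+e^{qu})|\tau(u)|\,du\le C_1N$ for a constant $C_1$. By (c),
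\[
D(1)\ge\exp(-2\rho N+cN^\kappa)=\eta^\rho\exp(cN^\kappa).
\]

We claim that $|M_\lambda D|\le Ce^{-N-\omega^2}$ on the two lines $\re s=-1/(2N)$ and $\re s=\sigma+1/(2N)$. On the first, $\re\xi/\pi\ge q/b>1$, and both $\Phi$ and $M_\lambda$ are bounded. On the second, (b) and the bound on $\Phi'$ give
\[
|D|\le C\exp(-N-\omega^2+Cc_0Nt^{2b/\alpha}),
\]
and \eqref{Mlam} cancels the last term. This proves the claim.

Finally, take $\nu=\delta_0/2+\tau_+/(2C_1N)$ and $\nu'=\delta_0/2+\tau_-/(2C_1N)$, where $\tau_\pm$ are the positive and negative parts. Both lie in $\cN(1)$, and $\lambda*\nu+\lambda*\nu'\ge\lambda$. By \eqref{dens} and Plancherel's identity on the two lines,
\[
H^2(\lambda*\nu,\lambda*\nu')\le\frac C{N^2}\int\frac{(\lambda*\tau)(u)^2}{\lambda(u)}\,du\le\frac CNe^{-2N}\le\eta .
\]
Hence $m_\lambda(\eta)\ge D(1)/(2C_1N)$. As $\kappa>0$, the factor $N$ is absorbed by reducing $c$. \qed

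\subsection*{S6. Proof of Theorem \ref{thm:sim}}

(i) Under the model, an optimal rule treats the set $\{f_0>1/2\}$. This is a half-space, the empty set or the whole space. These sets form a class of VC dimension $p+1$, so the upper bounds apply. For the lower bounds, choose $x_1,\dots,x_{p+1}$ in S3 affinely independent. The values $f_0(x_j)=1/2+v_jg/16$ are then those of an affine function. Thus all models in S3 are single index models.

(ii) Constants may now depend on $p$. For $k\ge2$, let $\mathcal F_k$ consist of the functions $\psi(x^\top\beta)$ with $\psi$ non-decreasing and with values in $\{0,1/k,\dots,1\}$. Linear scores induce at most $(Cm^2)^p$ weak orderings of $m$ points. So $\mathcal F_k$ has at most $(Cm^2)^p(m+1)^k$ restrictions to those points.

For $f\in\mathcal F_k$ and $B=\{f_1>f_2\}$ with $f_1,f_2\in\mathcal F_k$, put
\[
\Gamma(f,B)=Q(B\times\{1\})-\frac1k\sum_{j=1}^kQ\big[(B\cap\{f\ge j/k\})\times\{-1,1\}\big]=\int_{x\in B}(f_0-f)\,dQ .
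\]
The sets that appear here form a class $\cA$ of VC dimension at most $Ck\log k$. Define $\widehat\Gamma$ with the estimator $\widehat Q$ of S4, and let $e_n=\sup_{\cA}|\widehat Q-Q|$. Let $\widehat f$ minimize $\sup_B|\widehat\Gamma(f,B)|$ to within $1/k$.

Some $\bar f\in\mathcal F_k$ is uniformly within $1/k$ of $f_0$. Therefore $\sup_B|\Gamma(\widehat f,B)|\le2/k+4e_n$. Taking $B=\{\widehat f>\bar f\}$ and $B=\{\bar f>\widehat f\}$ gives $\int|\widehat f-f_0|\,dQ\le C(1/k+e_n)$. With $k=\lfloor n^{\rho/(1+\rho)}\rfloor$, the upper bound follows from S4.

For the lower bound, repeat S3 with this $k$ in place of $V$, with $x_j=(j,0,\dots,0)^\top$, and with the scale and the pair in \eqref{basic} for $\eta=k/n$. Thus $g=(k/n)^\rho/2\le1/(2k)$. In arm $t$ at $x_j$, change the mass of the atom at $u_0$ to $1/2+tj/(8k)$. This preserves $E(U\mid X)=1$ and the value of $EU^q$. Now
\[
f_0(x_j)=\frac12+\frac{v_jg}{16}+\frac{u_0j}{16k},
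\]
which is increasing in $j$. The atoms at zero have mass at least $1/8$, so the calculation in S3 gives $H^2\le3/4$ for neighboring sample laws. Each $v_j$ is again misclassified with probability at least a positive constant. The risk is therefore at least $cg\ge cn^{-\rho/(1+\rho)}$. \qed

\subsection*{S7. Proofs of Theorem \ref{thm:id} and Proposition \ref{prop}}

\emph{Theorem \ref{thm:id}(i).} Suppose two models give the same observed law. Apply Theorem~\ref{thm:ci} to a single set $A$ with $\gamma=1/3$. With probability at least $1/3$, both values of $Q(A)$ lie in an interval of length at most $Cr^c$. Let $n\to\infty$.

\emph{Theorem \ref{thm:id}(ii).} Under \eqref{inv}, the contrast equals $h\{Q(T=1),1-Q(T=1)\}$. On $\mathcal C$, the quantity $Q(T=1)$ stays in a compact subset of $(0,1)$. Uniform consistency follows from S4 and uniform continuity.

Conversely, if \eqref{inv} fails, then $h(ca_1,ca_{-1})\ne h(a_1,a_{-1})$ for some $a_1,a_{-1}>0$ and $c>1$. Let $\pi_T\equiv1/2$, $S=a_1+a_{-1}$ and $Y_t^*=a_t/S$, so that $U\le2$. In one model take $\Lambda=S$. In another take $\Lambda=S\{1+(c-1)n^2\}$ with probability $n^{-2}$, and $\Lambda=S$ otherwise. Both models lie in $\cP(1,c)$. Their means are $(a_1,a_{-1})$ and $(ca_1,ca_{-1})$, and their sample laws are within $1/n$ in total variation. So no estimator is uniformly consistent. \qed

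\emph{Proposition \ref{prop}.} Let $J=\lceil2\log_2n\rceil$ and $g=1/(6J)$. Let $\Lambda=2^j$ with probability $p_j=2^{-j}/J$ for $1\le j\le J$, and $\Lambda=1$ with the remaining probability $p_0$. Then $E\Lambda\le2$. Put $e_{-1}=0$ and
\[
e_j=g\,2^{-j}\sum_{i\le j}2^ip_i\le2g\,2^{-j},\qquad0\le j\le J,
\]
so that $e_j+e_{j-1}\le p_j$.

In the first model, $Y_1=Y_{-1}=\Lambda$. In the second, $Y_{-1}=\Lambda$, and given $\Lambda=2^j$ the outcome $Y_1$ equals $2\Lambda$ with probability $e_j/p_j$, equals $\Lambda/2$ with probability $e_{j-1}/p_j$, and equals $\Lambda$ otherwise. Then $E(Y_1\mid\Lambda)=(1+g)\Lambda$. The masses exchanged between adjacent levels cancel, except for the mass $e_J\le n^{-2}$ that moves to $2^{J+1}$. The two sample laws are thus within $1/n$ in total variation, while the ratios of means differ by $g\ge c/\log n$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
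\item Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Statist. Soc. B}, 85:1615--1638.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122.
\item Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 56:36--67.
\item Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375.
\item Brenner Miguel, S., Johannes, J., and Siebel, M. (2023). Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423.
\item Chen, J. and Roth, J. (2024). Logs with zeros? Some problems and solutions. \emph{Q. J. Econ.}, 139:891--936.
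\item Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44:2695--2725.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667.
\item Garnett, J. B. (1981). \emph{Bounded Analytic Functions}. Academic Press.
\item Heckman, J. J., Smith, J., and Clements, N. (1997). Making the most out of programme evaluations and social experiments. \emph{Rev. Econ. Stud.}, 64:487--535.
\item Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.
\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86:591--616.
\item Liang, M. and Yu, M. (2020). Relative contrast estimation and inference for treatment recommendation. arXiv:2010.13904.
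\item Manning, W. G. and Mullahy, J. (2001). Estimating log models: to transform or not to transform? \emph{J. Health Econ.}, 20:461--494.
\item Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.}, 52:255--264.
\item Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. In \emph{Proceedings of the Conference on Learning Theory}.
\item Santos Silva, J. M. C. and Tenreyro, S. (2006). The log of gravity. \emph{Rev. Econ. Stat.}, 88:641--658.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.}, 43:2982--2993.
\item Yadlowsky, S., Pellegrini, F., Lionetto, F., Braune, S., and Tian, L. (2021). Estimation and validation of ratio-based conditional average treatment effects using observational data. \emph{J. Am. Stat. Assoc.}, 116:335--352.
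\item Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. \emph{J. Am. Stat. Assoc.}, 107:1106--1118.
\end{list}

\end{document}
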